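# The exact price of convex scheduling for feedback control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered control loops usually transmit when the estimation mismatch leaves an ellipsoid or another convex set. This article determines how much such laws can lose. We fix the certainty equivalence controller and the linear remote estimator, and compare the scheduling-dependent part of the regulation cost at equal communication rate $\rho$. Over linear plants whose noise has a symmetric unimodal density and finite covariance, the worst-case loss is exactly the factor $1/\rho$. A tuned threshold on the stage cost never loses more, and on suitable diagonal plants every law with a convex silent region loses almost as much. A loss of order $1/\rho$ occurs already in dimension three. If the rate may be exceeded by a small fraction $\varepsilon$, the worst-case loss of quadratic laws over all plants and rates is of order $1/\varepsilon$. If the noise density is also log-concave, for example Gaussian, some quadratic law is within an absolute constant of optimal at every rate, for every system matrix and dimension.

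## I. Introduction

A sensor that reports over a shared network must decide when a transmission is worth its cost. In linear-quadratic control, this decision depends on the mismatch between the estimates held by the sensor and the controller. The optimal law solves a Bellman equation on $\mathbb R^n$. Practical laws are much simpler: they stay silent while the mismatch lies in a fixed convex set.

Wang and Hirche [1] argue that this simplicity costs nothing. For a diagonalizable system matrix, they state that the value of information (VoI) is quasi-convex and that the optimal law thresholds the quadratic stage cost. They also remark that their monotonicity results need only a symmetric unimodal noise density.

Exact optimality fails in general (Remarks 1 and 3). This leaves the quantitative question behind their rate-regulation curves: at a given communication rate, how much can a quadratic or convex law lose?

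### A. Related works

The average-cost scheduling problem was studied by Xu and Hespanha [2]. For scalar plants, threshold laws are optimal [3], including under a rate constraint with symmetric unimodal noise [4]. In continuous time, Andrén et al. [5] present ellipsoidal optimal regions for integrators and find a nonconvex optimal region numerically.

The closest approximation result is due to Cogill, Lall and Hespanha [6]. Their quadratic law is within a factor of six for the sum of the error cost and a transmission price. Li and Lemmon [7] extend that approach to unstable plants. A guarantee for the sum does not bound the regulation cost at a prescribed rate, because the tradeoff curve can be arbitrarily steep. Equal-rate comparisons are made in [8], with periodic transmission as the benchmark. Our benchmark is the optimal law.

We use Anderson's inequality [9] in place of the majorization arguments of the scalar theory. Integral triggers [10] serve as a proof device. We also use a standard truncation argument for sums of symmetric vectors [11, Ch. 6] and two inequalities for log-concave measures [12], [13].

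### B. Our contributions

For symmetric unimodal noise with finite covariance, we prove the following about the scheduling-dependent cost.

1. The law proposed in [1], tuned to rate $\rho$, is within the factor $1/\rho$ of optimal for every system matrix (Sec. III-A).
2. This factor cannot be improved at any rate, even for diagonal plants and even if arbitrary convex silent regions are allowed (Sec. III-B).
3. Given rate $(1+\varepsilon)\rho$, a quadratic law is within $208(1+1/\varepsilon)$ of the optimum at rate $\rho$. The order $1/\varepsilon$ is necessary as $\varepsilon\to0$ (Sec. III-C).
4. For log-concave noise, a quadratic law is within an absolute constant with no excess rate (Sec. III-D).

### C. Outlines

Section II sets up the problem, Section III contains the results, and Section IV concludes. The Appendix proves the converse estimates for log-concave noise.

**Notations:** We write $|\cdot|$ for the Euclidean norm, $t_+=\max\{t,0\}$ and $s\wedge t=\min\{s,t\}$. The letter $C$ denotes absolute constants that may change between occurrences. Symmetry is always about the origin.

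## II. Preliminaries

### A. System model

The plant is $x_{k+1}=Ax_k+Bu_k+w_k$. The decision $\delta_k\in\{0,1\}$ indicates a transmission, which arrives one step later. The receiver uses the linear predictor and the certainty equivalence controller. As in [1, Lemma 2], the mismatch obeys
$$e_{k+1}=(1-\delta_k)Ae_k+\xi_{k+1},\qquad e_0=0. \tag{1}$$
The average linear-quadratic cost is a scheduler-independent constant plus the average of $(1-\delta_k)q(e_k)$, where
$$q(e)=e^\top Me,\qquad M=A^\top\Sigma A .$$
Here $\Sigma=A^\top\Pi B(R+B^\top\Pi B)^{-1}B^\top\Pi A$, and $\Pi$ solves the Riccati equation $\Pi=Q+A^\top\Pi A-\Sigma$ for the cost weights $Q$ and $R$.

In the Gaussian model, $\xi_k$ is the correction of the local Kalman filter. If the sensor measures the state, then $\xi_{k+1}=w_k$ and the reduction does not need Gaussianity. We work directly with (1), for any $A$ and any nonzero $M\succeq0$. The following assumption holds throughout.

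**Assumption 1.** The $\xi_k$ are i.i.d. with finite covariance. Their density is symmetric and unimodal, meaning that its superlevel sets are symmetric and convex.

### B. Problem statement

A scheduling law $\gamma$ may use the whole past and independent randomization. Its rate and regulation cost are
$$\mathcal R(\gamma)=\limsup_{N\to\infty}\frac1N\mathbf E\sum_{k<N}\delta_k,\qquad 
\mathcal D(\gamma)=\limsup_{N\to\infty}\frac1N\mathbf E\sum_{k<N}(1-\delta_k)q(e_k).$$

A *stationary* law is silent exactly when $e_k$ lies in a fixed set, its silent region. We call the law

- *convex* if this region is convex;
- *quadratic* if the region is $\{e:e^\top Pe\le\eta\}$ with $P\succeq0$ and $\eta\ge0$;
- a *stage-cost* law if moreover $P=M$. This is the law of [1].

Let $\mathcal D^*(\rho)$ be the infimum of $\mathcal D$ over all laws with $\mathcal R\le\rho$. Restricting the infimum to the three classes gives
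$$\mathcal D^*(\rho)\le\mathcal D_{\rm cvx}(\rho)\le\mathcal D_{\rm quad}(\rho)\le\mathcal D_{\rm st}(\rho).$$
We ask how far apart these quantities can be.

**Remark 1.** Theorem 3 of [1] does not hold as stated, even for Gaussian noise, and we do not use it. With price $\theta>0$ and optimal average cost $J^*$, the VoI of [1] equals
$$q(e)-J^*-\big[\theta-\mathbf Eh(Ae+\xi)\big].$$
The differential cost $h$ is bounded and continuous, with $h\le\theta$, $h(0)=0$, and $h=\theta$ where $q$ is large. The bracket is therefore positive, so a threshold on $q$ describing the sign of the VoI would exceed $J^*$.

Now suppose $Mz=0$ and $MAz\ne0$. Along $e+tz$ the bracket tends to zero while $q$ stays constant, so the threshold would be at most $J^*$. Such a $z$ exists in the single-input example of [1].

## III. Main results

We first reduce the problem to one transmission cycle. Define
$$Z_0=0,\qquad Z_k=AZ_{k-1}+\xi_k,\qquad S_k=\sum_{j\le k}q(Z_j).$$
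We call $k$ the *age*. For a possibly randomized stopping time $\tau\ge1$, set $c(\tau)=\mathbf ES_{\tau-1}$. Let
$$c^*(T)=\inf\{c(\tau):\mathbf E\tau=T\}.$$
The *exit time* $\tau$ of a stationary law is the first $k\geq1$ with $Z_k$ outside its silent region. By the renewal-reward theorem, $\mathcal R=1/\mathbf E\tau$, and $\mathcal D=c(\tau)/\mathbf E\tau$ if $\mathbf E\tau<\infty$.

**Lemma 1.** For $T>1$, $\mathcal D^*(1/T)=c^*(T)/T$.

*Proof.* Repeating a stopping time in independent cycles gives "$\le$".

The function $c^*$ is finite, nonnegative and, by randomization, convex, with $c^*(1)=0$. It thus has a supporting line $\lambda t-\theta$ at $t=T$ with $\theta\ge\lambda\ge0$. Under any law, each cycle cut off at time $N$ is a bounded stopping time conditionally on its past. Applying $c(\tau)\ge\lambda\mathbf E\tau-\theta$ to every cycle gives
$$\mathbf E\sum_{k<N}(1-\delta_k)q(e_k)\ge\lambda N-\theta\Big(1+\mathbf E\sum_{k<N}\delta_k\Big).$$
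Hence $\mathcal R\le1/T$ implies $\mathcal D\ge\lambda-\theta/T=c^*(T)/T$. ∎

For $\eta>0$, define the stage-cost and integral exit times
$$\sigma_\eta=\min\{k\geq1:q(Z_k)>\eta\},\qquad \nu_\eta=\min\{k\geq1:S_k>\eta\}.$$

**Lemma 2.** Let $\sigma$ be $\nu_\eta$ or the exit time of a quadratic law with $\eta>0$.

(a) Restart the test defining $\sigma$ at a stopping time, resetting the accumulated sum but not the state. Given the past, the waiting time is stochastically at most $\sigma$. Moreover, $\mathbf P(\sigma\le k)\le k/\mathbf E\sigma$.

(b) The rate $1/\mathbf E\sigma$ is continuous in $(P,\eta)$. Both $\mathbf E\sigma_\eta$ and $\mathbf E\nu_\eta$ take every value in $(1,\infty)$.

(c) When these means are finite, every stopping time $\tau$ satisfies
$$\eta\,\mathbf E(\tau-\sigma_\eta)_+\le\mathbf E\sigma_\eta\cdot\mathbf E\!\!\sum_{\sigma_\eta\le k<\tau}\!\!q(Z_k),\qquad 
\eta\,\mathbf E(\tau-\nu_\eta)_+\le\mathbf E\nu_\eta\cdot c(\tau).$$

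*Proof.* (a) Anderson's inequality [9] says that translating a symmetric convex set cannot increase its probability under a symmetric unimodal density. The law of $(\xi_1,\dots,\xi_k)$ is a mixture of uniform laws on symmetric convex bodies, so it has the same property.

The event $\{\sigma>k\}$ is symmetric and convex in these variables, and starting from a state $e$ only translates $\xi_1$ by $Ae$. This proves the domination. It follows that $\mathbf P(\sigma>jk)\le\mathbf P(\sigma>k)^j$, and hence $\mathbf E\sigma\le k/\mathbf P(\sigma\le k)$.

(b) Positive level sets of quadratic forms are null, so each $\mathbf P(\sigma>k)$ is continuous in the parameters. Where $\mathbf E\sigma<\infty$, the geometric bound in (a) holds locally uniformly, and $\mathbf E\sigma$ is continuous. Where $\mathbf E\sigma=\infty$, lower semicontinuity suffices. Since $q(\xi_1)>0$ almost surely, both means tend to $1$ as $\eta\to0$. They tend to $\infty$ as $\eta\to\infty$.

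(c) Let $t_1=\sigma<t_2<\cdots$ be the successive firing times of the restarted test. Then
$$(\tau-\sigma)_+\le\sum_i\mathbf 1\{t_i<\tau\}(t_{i+1}-t_i).$$
By (a), the mean is at most $\mathbf E\sigma\cdot\mathbf E\#\{i:t_i<\tau\}$. Each $t_i<\tau$ accounts for a separate cost greater than $\eta$ in the corresponding sum. ∎

### A. A guarantee for the stage-cost law

**Theorem 1.** Under Assumption 1, $\mathcal D_{\rm st}(\rho)\le\mathcal D^*(\rho)/\rho$ for every $\rho\in(0,1)$.

*Proof.* Let $T=1/\rho$, and choose $\sigma=\sigma_\eta$ with mean $T$. If $\mathbf E\tau=T$, then $\mathbf E(\sigma-\tau)_+=\mathbf E(\tau-\sigma)_+$. Every age before $\sigma$ costs at most $\eta$, so Lemma 2(c) gives
$$c(\sigma)\le\mathbf E\!\!\sum_{k<\sigma\wedge\tau}\!\!q(Z_k)+\eta\,\mathbf E(\sigma-\tau)_+
\le\mathbf E\!\!\sum_{k<\sigma\wedge\tau}\!\!q(Z_k)+T\,\mathbf E\!\!\sum_{\sigma\le k<\tau}\!\!q(Z_k)\le T\,c(\tau).$$
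Apply Lemma 1. ∎

### B. No convex law has a better guarantee

**Theorem 2.** In each case below there is a plant satisfying Assumption 1, with bounded noise and a diagonal, Schur stable $A$. There is also a stationary law $\gamma_0$ with $\mathcal R(\gamma_0)\le\rho$ and $\mathcal D(\gamma_0)>0$, whose silent region is a union of two quadratic regions.

(a) For any $\rho\in(0,1)$ and $\varepsilon>0$, they can be chosen so that
$$\mathcal D_{\rm cvx}(\rho)\ge(1/\rho-\varepsilon)\,\mathcal D(\gamma_0).$$

(b) For any $\rho\in(0,1/3]$, they can be chosen with $n=3$ so that
$$\mathcal D_{\rm cvx}\big((1+\rho/130)\rho\big)\ge10^{-6}\rho^{-1}\,\mathcal D(\gamma_0).$$

Theorems 1 and 2 together give, with suprema over all plants satisfying Assumption 1,
$$\sup\frac{\mathcal D_{\rm cvx}(\rho)}{\mathcal D^*(\rho)}=\sup\frac{\mathcal D_{\rm quad}(\rho)}{\mathcal D^*(\rho)}=\sup\frac{\mathcal D_{\rm st}(\rho)}{\mathcal D^*(\rho)}=\frac1\rho .$$

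The construction rests on three kinds of disturbance. Tolerating a *spike* costs about one unit and gains a whole new cycle. Tolerating a *decoy* costs the same and gains one step. Tolerating a *warning* is free and gains one step. Decoys lie almost in the convex hull of spikes and warnings, so a convex law cannot reject the decoys alone.

**Construction.** Fix $d\ge1$, $r\in(0,1)$ and $a,b\in(0,1/4]$, and let $g$ be large. For $e=(e^{(1)},e^{(2)},e^{(3)})\in(\mathbb R^d)^3$, set
$$Ae=(e^{(2)},e^{(3)},0)+g^{-5}(e^{(1)},2e^{(2)},3e^{(3)}),\qquad q(e)=|e^{(1)}|^2 .$$
The matrix $A$ is invertible, Schur stable and diagonalizable over $\mathbb R$. Assumption 1 and the classes of laws are invariant under linear changes of coordinates, so we may work in this basis.

The noise is $\xi=(\varrho_1U_1,\varrho_2U_2,\varrho_3U_3)$. The $U_i$ are independent and uniform on the unit ball of $\mathbb R^d$, and an independent *type* sets the radii:

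| Type | $(\varrho_1,\varrho_2,\varrho_3)$ | Probability |
|---|---|---|
| 0 | $(1/g,\ 1/g,\ 1/g)$ | $1-r$ |
| 1 (spike) | $(1/g,\ 1,\ 1/g)$ | $rb$ |
| 2 (decoy) | $(1/g,\ 1,\ g)$ | $ra$ |
| 3 (warning) | $(1/g,\ g^2,\ g^2)$ | $ra$ |
| 4 | $(g^2,\ g^2,\ g^2)$ | $r(1-2a-b)$ |

The five supports are nested symmetric convex bodies, so Assumption 1 holds. Let $\gamma_0$ have the silent region
$$\{g\,q(e)\le1\}\ \cup\ \{q(e)+g|e^{(2)}|^2+g|e^{(3)}|^2\le1\}.$$
Finally, put
$$T_0=\frac1r+2a+b,\quad \alpha=b(1-r),\quad \kappa=\frac{4bT_0}{a(1-r)},\quad 
\Phi(\Delta)=\frac d{d+2}\Big(\frac{\Delta_+}{1+\kappa}\Big)^{1+2/d}.$$

**Proposition 1.** Suppose $\kappa\le1$, and let $g\to\infty$. Then
$$\mathcal R(\gamma_0)\to\frac{1-\alpha}{T_0},\qquad\mathcal D(\gamma_0)\to\frac d{d+2}\,\frac\alpha{T_0}. \tag{2}$$
Uniformly over convex laws with $\mathcal D\le1$, the exit time $\tau$ has bounded mean and
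$$c(\tau)\ge\Phi(\mathbf E\tau-T_0)-o(1). \tag{3}$$

*Proof.* **Step 1: classification of ages.** Use the same types and unit-ball variables for all $g$. With $\xi_j=0$ for $j\le0$, we have for fixed $k$
$$Z_k=\big(\xi_k^{(1)}+\xi_{k-1}^{(2)}+\xi_{k-2}^{(3)},\ \ \xi_k^{(2)}+\xi_{k-1}^{(3)},\ \ \xi_k^{(3)}\big)+O(g^{-3}). \tag{4}$$
Call age $k$ *fatal* if a summand of the first block has radius at least $g$. Call it an *alarm* if it is not fatal and $\xi_{k-1}$ has type 1 or 2. Call all other ages *quiet*. This classification depends only on the types.

Almost surely, $q(Z_k)/g\to\infty$ at a fatal age and $g\,q(Z_k)\to0$ at a quiet age. At an alarm, $Z_k^{(1)}$ tends to the *mark* $u=\xi_{k-1}^{(2)}$. Given the types, the mark is uniform on the unit ball.

Let $\iota$ be the first age with a nonzero type, $\psi$ the first non-quiet age, and $\phi$ the first fatal age. If $\xi_\iota$ has type 4, then $\psi=\iota$. Otherwise $\psi=\iota+1$. Thus $\mathbf E\psi=T_0$.

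Given any past, a type 4 sample makes $q(Z_k)>g$ with probability at least $1/2$ for large $g$. Hence $\sigma_g$ has geometric tails uniformly in $g$, and $\sigma_g\to\phi$ almost surely and in mean.

**Step 2: the law $\gamma_0$.** By (4), in the limit $\gamma_0$ is silent exactly at quiet ages and at alarms where $(\xi_{k-1},\xi_k)$ have types $(1,0)$. After such an alarm the classification starts afresh. Age $\psi$ is such an alarm with probability $\alpha$.

The limiting mean cycle length is therefore $T_0/(1-\alpha)$. A cycle contains on average $\alpha/(1-\alpha)$ silent alarms, each of mean cost $d/(d+2)$. The exit time is at most $\sigma_g$, and $q\le1$ on the silent region, so the expectations converge. This proves (2).

**Step 3: accounting for a convex law.** Put $m=\mathbf E\sigma_g$, which is bounded in $g$. Lemmas 1 and 2(c) give $\mathcal D^*(1/(2m))\ge g/(2m)>1$. So a convex law with $\mathcal D\le1$ has $\mathbf E\tau\le2m$ and $c(\tau)\le2m$. Lemma 2(c) then gives $\mathbf E(\tau-\sigma_g)_+\le2m^2/g$, whence
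$$\mathbf E\tau=\mathbf E(\tau\wedge\phi)+o(1).$$

It suffices to prove (3) along a subsequence of any sequence of such laws with $g\to\infty$. Call an alarm *passed* if it occurs before $\tau\wedge\phi$. Call it *useful* if $\xi_{k-1}$ has type 1 and $\xi_k$ has type at most 2. Choose a subsequence along which the following limits exist:

- $\Delta$, the limit of $\mathbf E\tau-T_0$;
- $L$, the limit of $\mathbf E(\psi-\tau)_+$;
- $N$, the limiting mean number of passed alarms;
- $N'$, the limiting mean number of passed useful alarms.

An alarm that is not useful is followed immediately by a fatal age. After any alarm, the conditional mean wait for the next non-quiet age is at most $T_0$. The waits following passed alarms cover the interval from $\psi$ to $\tau\wedge\phi$. Hence
$$\Delta\le N+T_0N'-L. \tag{5}$$

An alarm before $\phi$ comes either from a type 1 sample preceding the first sample of type at least 2, or from that sample itself. The mean numbers of these two kinds are at most $b/(1-b)\le2b$ and $a/(1-b)$, and they sum to at most one.

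The mean counting measure of the passed marks is thus dominated by the uniform law on the unit ball. For given total mass, its second moment is smallest when the mass fills a centered ball. By dominated convergence applied to $q(Z_k)\wedge1$,
$$\liminf c(\tau)\ge\frac d{d+2}N^{1+2/d}. \tag{6}$$

**Step 4: convexity.** Rescale the silent region by $e\mapsto(e^{(1)},g^{-2}e^{(2)},g^{-2}e^{(3)})$, and intersect it with the ball of radius 2. By Blaschke's selection theorem, along a further subsequence the closures converge to a compact convex set $\mathcal K$, possibly empty. A point outside $\mathcal K$ has a neighborhood that eventually misses these sets. An interior point of $\mathcal K$ has a neighborhood that they eventually contain.

Let $\mathcal U=\{u:(u,0,0)\in\mathcal K\}$ and $f=\mathbf P(U_1\in\mathcal U)$. At a useful alarm with mark $u$, the rescaled state tends to $(u,0,0)$. Therefore $N'\le2bf$. We claim that
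$$T_0N'\le\kappa(N+L). \tag{7}$$

Suppose first that $\mathbf P((0,U_2,U_3)\in\mathcal K)\le1/2$. With probability $a$, the sample $\xi_\iota$ has type 3. In that event $\psi=\iota+1$, and the rescaled state at age $\iota$ tends to $(0,U_2,U_3)$. Thus $L\ge a/2$, which gives (7).

Suppose next that this probability exceeds $1/2$. The convex slice $\{(v,w):(0,v,w)\in\mathcal K\}$ then has the origin in its interior, since otherwise it would lie in a half-space through the origin. Convex combinations with this slice show that $(u,0,0)$ is interior to $\mathcal K$ whenever $u$ is interior to $\mathcal U$.

The boundary of $\mathcal U$ is null. So with probability $a(1-r)f$, the samples $(\xi_\iota,\xi_{\iota+1})$ have types $(2,0)$ and the mark $u$ is interior to $\mathcal U$. The rescaled state at this alarm also tends to $(u,0,0)$. For large $g$, either the law has transmitted before $\psi$ or it passes the alarm. Hence $N+L\ge a(1-r)f$, which again gives (7).

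Since $\kappa\le1$, (5) and (7) yield $\Delta\le(1+\kappa)N$. Together with (6), this proves (3). ∎

*Proof of Theorem 2.* Let $T=1/\rho$. In both parts we choose $r$ so that $T_0(1+\alpha)=T$. By (2), $\mathcal R(\gamma_0)<\rho$ for large $g$.

The function $\Phi(\Delta)/(T_0+\Delta)$ increases for $\Delta>0$ and is below one for $\Delta\le1$. For $0<\Delta\le1$, Proposition 1 therefore gives
$$\liminf_{g\to\infty}\frac{\mathcal D_{\rm cvx}(1/(T_0+\Delta))}{\mathcal D(\gamma_0)}\ge\frac{T_0}{\alpha(T_0+\Delta)}\Big(\frac\Delta{1+\kappa}\Big)^{1+2/d}. \tag{8}$$

(a) Take $a=\min\{1,T-1\}/4$ and $b$ small. The required $r$ exists by continuity. As $b\to0$, we have $r\to1/(T-2a)<1$, $\kappa\to0$ and $T_0\to T$.

Set $\Delta=\alpha T_0=T-T_0$. As $d\to\infty$, the right side of (8) tends to $T_0^2/(T(1+\kappa))$, which tends to $T$ as $b\to0$. Choose $b$, then $d$, then $g$.

(b) Take $d=1$, $a=1/4$ and $b=1/(32T)$. Since $T\ge3$, the required $r$ exists in $(0,1/2]$. Then $\kappa\le1$ and $1/(64T)\le\alpha\le1/(32T)$. Hence $T-T_0\ge1/65$, and
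$$\frac T{1+\rho/130}\ge T-\frac1{130}\ge T_0+\frac1{130}.$$
With $\Delta=1/130$, the right side of (8) is at least $31T/260^3>10^{-6}T$. ∎

**Remark 2.** These examples arise from control problems with $d$ inputs, so the plant in (b) is single-input. Write $M=(A^2)^\top FF^\top A^2$ with $F\in\mathbb R^{3d\times d}$. Choose $\Pi\succ0$ with $\Pi\succ A^\top\Pi A$, scaled so that $F^\top\Pi^{-1}F\prec I$. Set
$$B=\Pi^{-1}F,\qquad R=I-F^\top\Pi^{-1}F,\qquad Q=\Pi-A^\top\Pi A+A^\top FF^\top A.$$
Then $Q,R\succ0$, the matrix $\Pi$ solves the Riccati equation, and $A^\top\Sigma A=M$. As $\Pi$ varies, the range of $B$ covers an open set of $d$-dimensional subspaces, so $(A,B)$ can be taken controllable.

**Remark 3.** Convexity also fails for the priced objective of [1]. Take the parameters of (a) with the right side of (8) above one. Let $\lambda t-\theta$ be the tangent of $\Phi(t-T_0)$ at $t=T$. Then $\theta>0$ and $\lambda\le1$.

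By (3), every convex law has $\mathcal D+\theta\mathcal R\ge\lambda-o(1)$. By (2), the limit for $\gamma_0$ is strictly below $\lambda$. Thus no convex law is optimal at price $\theta$ for large $g$. Diagonalizability and a symmetric unimodal density therefore do not make the VoI quasi-convex.

### C. Quadratic laws with a small excess rate

We now use quadratic forms that look ahead. For real $H\ge1$ and $h=\lfloor H\rfloor$, define
$$\|e\|_H^2=\sum_{j=0}^{h-1}q(A^je)+(H-h)\,q(A^he),\qquad\tau_{H,\eta}=\min\{k\geq1:\|Z_k\|_H^2>\eta\}.$$
Note that $\tau_{1,\eta}=\sigma_\eta$. We meet the rate constraint by tuning the horizon $H$ while the threshold stays fixed.

**Lemma 3.** Let $T>1$, $\eta>0$, $\mu\geq0$, and let $\bar H\ge1$ be an integer. Let $\sigma$ be a stopping time with $T-1\le\mathbf E\sigma<\infty$ and $c(\sigma)\le\eta$. Suppose that

1. $\mathbf E\sigma_\eta\ge T$;
2. $\mathbf E(\sigma-\tau_{H,\eta})_+\le\mu\lfloor H\rfloor$ for $1\le H\le\bar H$;
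3. $\sum_{j=1}^{\bar H-1}\mathbf E\big[\|\xi\|_j^2\,\mathbf 1\{\|\xi\|_j^2\le4\eta\}\big]\le\eta$.

Then
$$\mathcal D_{\rm quad}(1/T)\le\eta\max\Big\{\frac2{\bar H}+\frac2T,\ \frac{2\mu+5}T\Big\}.$$

*Proof.* Let $\tau=\tau_{H,\eta}$ with $H\le\bar H$. Consider a window of $h$ ages starting at a stopping time $t<\tau$. If $1\le j<h$ and $t+j<\tau$, then
$$\|\xi_{t+j}\|_{h-j}\le\|Z_{t+j}\|_{h-j}+\|AZ_{t+j-1}\|_{h-j}\le2\sqrt\eta .$$
Replacing each sample that violates this bound by zero thus leaves the trajectory before $\tau$ unchanged. The truncated samples are independent and symmetric. By condition 3, the conditional mean cost paid in the window is at most $\|Z_t\|_h^2+\eta\le2\eta$.

If $\mathbf E\tau_{\bar H,\eta}\ge T$, use $H=\bar H$ and cover each cycle by windows. This gives $\mathcal D\le2\eta(1/\bar H+1/T)$.

Otherwise, condition 1 and Lemma 2(b) provide an $H$ with $\mathbf E\tau=T$. Then
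$$\mathbf E(\tau-\sigma)_+=T-\mathbf E\sigma+\mathbf E(\sigma-\tau)_+\le(\mu+1)h.$$
On average, at most $\mu+2$ windows cover the ages from $\sigma$ to $\tau-1$. Hence $c(\tau)\le\eta+2\eta(\mu+2)$. ∎

**Theorem 3.** Under Assumption 1, for $\rho,\varepsilon>0$ with $(1+\varepsilon)\rho<1$,
$$\mathcal D_{\rm quad}\big((1+\varepsilon)\rho\big)\le208\,(1+1/\varepsilon)\,\mathcal D^*(\rho).$$

Theorem 2(b) with $\rho=130\varepsilon$ shows that the order $1/\varepsilon$ is necessary as $\varepsilon\to0$, even for convex laws in dimension three.

*Proof.* Put $T=1/((1+\varepsilon)\rho)$, and choose $\eta$ so that $\sigma=\nu_{\eta/4}$ has mean $T$. Then $c(\sigma)\le\eta$. Applying Lemma 2(c) to stopping times of mean $1/\rho$ gives
$$\eta\le4c^*(1/\rho)/\varepsilon. \tag{9}$$
We verify Lemma 3 with $\mu=2$ and $\bar H=\lfloor T/25\rfloor+1$. Condition 1 holds because $\sigma_\eta\ge\sigma$.

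For condition 2, let $t=\tau_{H,\eta}$. The free response from $Z_t$ has total cost above $\eta$ on the ages $t,\dots,t+h$. If the response to the later noise has cost at most $\eta/4$ there, the triangle inequality gives $\sigma\le t+h$. The contrary event has probability $\mathbf P(\sigma\le h)\le h/T$. In that event, the conditional mean wait after $t+h$ is at most $T$ by Lemma 2(a). Thus $\mathbf E(\sigma-t)_+\le2h$.

For condition 3, put $k=\bar H-1$. Stacking the outputs $M^{1/2}Z_j$ gives $S_k=|X|^2$ with $X=X_1+\dots+X_k$. The $X_j$ are independent and symmetric, and $|X_j|$ is distributed as $\|\xi\|_j$. Let
$$Y=\sum_jX_j\mathbf 1\{|X_j|^2\le4\eta\},\qquad s=\mathbf E|Y|^2 .$$
We must show $s\le\eta$. Since $2Y-X$ has the same law as $X$,
$$\mathbf P(|Y|^2>\eta/4)\le2\,\mathbf P(\sigma\le k)\le2/25.$$
Expanding the fourth moment gives $\mathbf E|Y|^4\le3s^2+4\eta s$. If $s>\eta$, the Paley–Zygmund inequality would give $\mathbf P(|Y|^2>s/4)\ge9/112>2/25$, a contradiction.

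Lemma 3 now gives $\mathcal D_{\rm quad}(1/T)\le52\eta/T$. Combine this with (9) and Lemma 1. ∎

### D. Log-concave noise

Log-concavity removes the need for excess rate. This case includes the Gaussian model of [1].

**Theorem 4.** There is an absolute constant $C$ with the following property. If the noise density is symmetric and log-concave, then for every $n$, $A$, $M$ and $\rho\in(0,1)$,
$$\mathcal D_{\rm quad}(\rho)\le C\,\mathcal D^*(\rho).$$

We use two published facts about a log-concave random vector $X$ of any dimension, such as $(\xi_1,\dots,\xi_k)$.

- **(F1)** [12] Every polynomial $p$ of degree at most two satisfies $(\mathbf Ep(X)^4)^{1/4}\le C\,\mathbf E|p(X)|$.
- **(F2)** [13] If $\mathcal K$ is symmetric and convex with $\mathbf P(X\in\mathcal K)\le b<1$, then $\mathbf P(X\in t\mathcal K)\le C_b\,t\,\mathbf P(X\in\mathcal K)$ for $0\le t\le1$. Here $C_b$ depends only on $b$.

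With the Paley–Zygmund inequality, these imply
$$\mathbf P\big(p(X)\le t\,\mathbf Ep(X)\big)\le C\sqrt t \tag{10}$$
for every nonzero positive semidefinite quadratic form $p$ and every $t>0$.

Let $v_k=\mathbf Eq(Z_k)$, which is nondecreasing in $k$, and let $s_k=\mathbf ES_k$. Put
$$T=1/\rho,\qquad K=\lfloor T-1/8\rfloor,\qquad\beta=T-K-1<1/8,$$
and choose $\eta_1$ with $\mathbf E\sigma_{\eta_1}=T$. For $j\le K$, (F1) gives
$$\mathbf P(\sigma_\eta\le j)\le C\sum_{i\le j}v_i^2/\eta^2\le Cv_js_K/\eta^2.$$
Summing over $j$ yields
$$\mathbf E(K+1-\sigma_\eta)_+\le Cs_K^2/\eta^2. \tag{11}$$

**Lemma 4.** Under the assumptions of Theorem 4, $s_K\le Cc^*(T)$ and $\beta\eta_1\le Cc^*(T)$.

This lemma is proved in the Appendix.

*Proof of Theorem 4.* Suppose first that $\eta_1\ge s_K$. By (11), the stage-cost law satisfies
$$c(\sigma_{\eta_1})\le s_K+\eta_1\mathbf E(\sigma_{\eta_1}-K-1)_+\le s_K+\beta\eta_1+Cs_K^2/\eta_1 .$$
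This is at most $Cc^*(T)$ by Lemma 4.

Suppose next that $\eta_1<s_K$. We apply Lemma 3 with $\eta=s_K$ and $\sigma=\bar H=K+1$. Condition 1 is immediate. Condition 3 holds because $\mathbf E\|\xi\|_j^2=v_j$.

For condition 2, let $X_t$ stack the vectors $M^{1/2}Z_k$ for $t\le k<t+2h$, where $t=0,h,2h,\dots$. For $t\le k<t+h$,
$$\|Z_k\|_H\le\big|\mathbf E[X_t\mid\xi_1,\dots,\xi_k]\big|.$$
By Doob's inequality and (F1), the probability of an exit at one of these ages is at most $C(\mathbf E|X_t|^2)^2/\eta^2$.

Fix $j\le K-2h$. For $t\le j$ we have $\mathbf E|X_t|^2\le2hv_{j+2h}$, and these second moments sum to at most $2s_K$. Hence
$$\mathbf P(\tau_{H,\eta}\le j)\le Chv_{j+2h}/s_K .$$
Sum over these $j$, and bound the remaining at most $2h$ terms by one. This gives $\mathbf E(K+1-\tau_{H,\eta})_+\le Ch$.

Since $T\le9\bar H/8$, Lemma 3 yields $\mathcal D_{\rm quad}(\rho)\le Cs_K/T$. Lemmas 4 and 1 finish the proof. ∎

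## IV. Conclusion

Under symmetric unimodal noise, the stage-cost law of [1] has the best worst-case guarantee of any convex law, namely the factor $1/\rho$ at rate $\rho$. A union of two quadratic regions can outperform every convex region by almost this factor. Quadratic laws become uniformly near-optimal if a fixed fraction of excess rate is allowed, or if the noise is log-concave.

All ratios concern the scheduling-dependent cost with the linear receiver. The constants in Theorems 2(b), 3 and 4 are not optimized. The exact worst case in a fixed dimension $n\ge2$ is left open.

## V. Appendix

Throughout, the noise density is symmetric and log-concave. The next lemma bounds how long any law can stay silent once old noise dominates the cost.

**Lemma 5.** Let $k\ge0$ and $\ell\ge1$ be integers, and let $y>0$ satisfy $y\ge16\ell v_k$. Suppose that
$$p:=\mathbf P\Big(\sum_{i=1}^\ell q(A^kZ_i)\le y\Big)\le\frac1{16}.$$
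Then every stopping time $\tau$ and every integer $J\ge4$ satisfy
$$\mathbf E(\tau-k-J\ell)_+\le C\ell\Big(\frac{c(\tau)}y+\frac{p^2+(s_k/y)^2}J\Big).$$

*Proof.* Write $M^{1/2}Z_{k+i}=Y_i+R_i$ with $Y_i=M^{1/2}A^kZ_i$. The remainder $R_i$ depends on $\xi_{i+1},\dots,\xi_{i+k}$, and $\mathbf E|R_i|^2=v_k$.

Split the indices $1,\dots,j\ell$ into $j$ consecutive blocks of length $\ell$. By Anderson's inequality, each block has $\sum|Y_i|^2\le y$ with conditional probability at most $p$, given the earlier noise. If the total is at most $jy/2$, at least half the blocks have this property. Thus
$$\mathbf P\Big(\sum_{i\le j\ell}|Y_i|^2\le jy/2\Big)\le(4p)^{j/2}.$$

For $0\le l<k$, the samples shared by $R_i$ and $R_{i+l}$ contribute second moments $v_{k-l}$ and at most $v_k$, respectively. Conditioning on these samples and using (F1) gives
$$\operatorname{cov}(|R_i|^2,|R_{i+l}|^2)\le Cv_{k-l}v_k.$$
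The covariance vanishes for $l\ge k$. So $\sum_{i\le j\ell}|R_i|^2$ has mean at most $jy/16$ and variance at most $Cj\ell v_ks_k\le Cjys_k$. By (F1) for the centered sum, it exceeds $jy/8$ with probability at most $C(s_k/(jy))^2$. The triangle inequality now gives
$$\mathbf P(S_{k+j\ell}\le jy/8)\le(4p)^{j/2}+C\big(s_k/(jy)\big)^2. \tag{12}$$

For $j=J,2J,4J,\dots$, the events $E_j=\{k+j\ell<\tau\le k+2j\ell\}$ are disjoint. On $E_j$ we have $S_{\tau-1}\ge S_{k+j\ell}$, so
$$2j\ell\,\mathbf P(E_j)\le2j\ell\,\mathbf P(S_{k+j\ell}\le jy/8)+\frac{16\ell}y\,\mathbf E[S_{\tau-1}\mathbf 1_{E_j}].$$
Sum over $j$, using (12) and $(4p)^{j/2}\le16p^2\,2^{4-j}$. ∎

*Proof of Lemma 4.* Fix a stopping time $\tau$ with mean $T$, and write $c=c(\tau)$. Since $T>1$, we have $c>0$.

**First inequality.** We may assume $K\ge1$. Put $w=s_K/v_K\in[1,K]$, and let $\zeta\in(0,1/2)$ be a small absolute constant. Let $k$ be the largest index with $v_k\le\zeta v_K$. Then $k<K$ and $K-k\le w/\zeta$. Set
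$$\ell=2\lceil w/\zeta\rceil,\qquad y=16\zeta\ell v_K .$$
Then $y\ge16\ell v_k$ and $y\ge s_K$.

At least half of the ages $k+1,\dots,k+\ell$ are at least $K$. Therefore
$$\sum_{i=1}^{\ell}\mathbf Eq(A^kZ_i)=\sum_{i=1}^{\ell}(v_{k+i}-v_k)\ge\ell v_K/4.$$
By (10), $p\le C\sqrt\zeta$. Fix $\zeta$ so that $p\le1/16$. Lemma 5 then applies, with $\ell\le Cw$.

Let $K'=K-\lfloor w/2\rfloor$ and $t=(c/s_K)^{1/3}$. We have $s_{K'}\ge s_K-wv_K/2=s_K/2$. By (10) and Markov's inequality,
$$\mathbf P(\tau>K')\le\mathbf P(S_{K'}\le t^2s_K)+\frac c{t^2s_K}\le Ct.$$
Also $T-K'\ge\lfloor w/2\rfloor+1/8\ge w/16$. Hence
$$\frac w{16}\le\mathbf E(\tau-K')_+\le(w+J\ell)\,\mathbf P(\tau>K')+\mathbf E(\tau-k-J\ell)_+\le Cw\Big(Jt+t^3+\frac1J\Big).$$
Taking $J$ to be a large absolute constant bounds $t$ below by a positive absolute constant. Thus $s_K\le Cc$.

**Second inequality.** We may assume $\beta>0$. Suppose that $c\le\beta\eta_1/\Lambda$, where $\Lambda$ is a large absolute constant fixed below. The first inequality gives $s_K\le C\beta\eta_1/\Lambda$.

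Write $\sigma=\sigma_{\eta_1}$. For large $\Lambda$, (11) gives $\mathbf E(K+1-\sigma)_+\le\beta$. Since $\mathbf E\sigma=K+1+\beta$, we also have $\mathbf E(\sigma-K-1)_+\le2\beta$. Therefore
$$\mathbf P(q(Z_{K+1})\le\eta_1)\le\mathbf P(\sigma\ne K+1)\le3\beta.$$
The remainder $Z_{K+1}-A^KZ_1$ has cost above $\eta_1/4$ with probability at most $4v_K/\eta_1\le\beta$. It follows that
$$\mathbf P(q(A^KZ_1)\le\eta_1/4)\le4\beta\le1/2 .$$

Put $y=\eta_1/\sqrt\Lambda$. By (F2), both $\mathbf P(q(Z_{K+1})\le y)$ and $\mathbf P(q(A^KZ_1)\le y)$ are at most $C\beta\Lambda^{-1/4}$. In particular,
$$\mathbf P(\tau>K+1)\le C\beta\Lambda^{-1/4}+c/y\le C\beta\Lambda^{-1/4}.$$
For large $\Lambda$, Lemma 5 applies with $k=K$, $\ell=1$ and $J=4$. It gives
$$\beta\le\mathbf E(\tau-K-1)_+\le3\,\mathbf P(\tau>K+1)+\mathbf E(\tau-K-4)_+\le C\beta\Lambda^{-1/4},$$
where $C$ does not depend on $\Lambda$. This is impossible for a sufficiently large $\Lambda$. Hence $\beta\eta_1\le\Lambda c$. Taking the infimum over $\tau$ completes the proof. ∎
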